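# Best Arm Identification with a Regret Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Tan and Jin showed that identifying the best of $K$ arms with error probability $\delta$ costs a cumulative regret of about $\mathrm I^*(\mu)\log(1/\delta)$, where $\mathrm I^*$ is the Lai–Robbins constant. This cost is unknown in advance and unbounded over instances. We ask the reverse question: if the expected regret may not exceed $B$ on any instance, how small can the error probability be? We determine, for every $K$, the largest $c$ such that one algorithm errs with probability at most $\exp(-(c-o(1))B/\mathrm I^*(\mu))$ on all instances. It is exactly $4/H_{K-1}$ for Gaussian arms and exactly $1/H_{K-1}$ for Bernoulli arms, where $H_r$ is the $r$-th harmonic number. The optimal algorithms divide the budget in proportion to each arm's expected reciprocal rank in a random elimination order. We also show that the best error exponent on a single instance is a ruin exponent, which can be attained on all instances at once if and only if $K=2$.

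## 1. Introduction

Regret minimization and best arm identification (BAI) are the two standard objectives in multi-armed bandits. Yang, Tan and Jin (2026) combined them by charging a fixed-confidence BAI algorithm for its regret instead of its samples. They proved that the minimal charge is asymptotically

$$\mathrm I^*(\mu)\log\frac1\delta,\qquad \mathrm I^*(\mu)=\sum_{i\ne i^*}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_{i^*})}.$$

In a clinical trial, regret measures the harm done to participants, and a review board may wish to limit it before the trial starts. No fixed-confidence algorithm can respect such a limit, because $\mathrm I^*$ diverges as the two best means approach each other. A worst-case guarantee on regret requires the confidence to vary with the instance.

We therefore fix a *regret budget* $B$, leave the number of samples unrestricted, and minimize the error probability. Inverting the formula above suggests an error of $\exp(-B/\mathrm I^*(\mu))$. We show that this exponent can be guaranteed for Gaussian arms if and only if $K\le31$, and for Bernoulli arms if and only if $K=2$.

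**Main contributions.**

(i) In Section 3 we prove lower bounds on the error probability. The constant in front of $B/\mathrm I^*$ is at most $4/H_{K-1}$ for Gaussian arms and at most $1/H_{K-1}$ for Bernoulli arms. The first bound holds for general exponential families when $\mathrm I^*$ is replaced by its sub-Gaussian proxy.

(ii) In Sections 4 and 5 we attain all these constants, for every $K$, with an explicit algorithm. The main step is a sharp inequality for random rankings (Lemma 11). The budget is respected uniformly over instances, including ties. The Gaussian error bound is also uniform.

(iii) We identify the optimal exponent on a single instance and show that exactly a fraction $1/(K-1)$ of it can be guaranteed everywhere. Section 6 compares these results with the fixed-confidence and sample-budget problems.

**Related work.** Bubeck, Munos and Stoltz (2011), Degenne et al. (2019), and Zhong, Cheung and Tan (2023) bound the trade-off between regret and identification up to constant or logarithmic factors. Sharp constants are known when the confidence level is prescribed or determined by a population size (Chan and Lai, 2006; Kanarios, Zhang and Ying, 2024; Qin and Russo, 2024; Yang, Tan and Jin, 2026).

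The closest formulation to ours is that of Nouli, Sentenac and Schiffer (2026), who build on Li and Cheung (2024). They impose a horizon and a pathwise budget on the observed shortfall against a known baseline. Their error bound loses polylogarithmic factors in $K$, and they leave the intrinsic complexity open. Our budget is in expectation and is measured against the unknown best arm.

Several ingredients come from BAI with a sample budget. Harmonic weights are due to Audibert, Bubeck and Munos (2010), and sampling by reciprocal rank appears in Abbasi-Yadkori et al. (2018). Carpentier and Locatelli (2016) proved that a loss of order $\log K$ is necessary, and our lower bound follows their device of raising one arm at a time. From Komiyama, Tsuchiya and Honda (2022) we take the minimax criterion and the idea of prescribing the allocation as a function of the empirical means. Exact finite-$K$ values under a sample budget, relative to a two-arm benchmark, were recently given in arXiv:2612.46213. Our random rankings follow the model of Luce (1959) and Plackett (1975), and the ruin exponent appears in a bandit context in Riou, Honda and Sugiyama (2022). To our knowledge, the exact constants and the ranking inequalities behind them are new.

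## 2. Problem Setup and Preliminaries

**Multi-armed bandits.** There are $K\ge2$ arms, and an instance is a vector of means $\mu\in(0,1)^K$. The *gap vector* of any $\lambda\in[0,1]^K$ has entries $\max_k\lambda_k-\lambda_i$; that of $\mu$ is written $\Delta$. Let $\mathcal M$ be the set of instances with a unique best arm $i^*(\mu)$. If $N_i(t)$ counts the pulls of arm $i$, the regret is $R(t)=\sum_i\Delta_iN_i(t)$.

**Exponential families.** Rewards come from a known canonical one-parameter exponential family whose range of means contains $(0,1)$. Let $v(u)$ be the variance at mean $u$, and assume $V=\sup_{0<u<1}v(u)<\infty$. The Kullback–Leibler divergence satisfies

$$\mathrm{kl}(\lambda,\mu)=\int_\lambda^\mu\frac{u-\lambda}{v(u)}\,du\ \ge\ \frac{(\lambda-\mu)^2}{2V}.\tag{1}$$

The integral also defines $\mathrm{kl}$ on all of $[0,1]^2$, with values in $[0,\infty]$.

**Best arm identification with a regret budget.** Given $B$, an algorithm samples arms adaptively, stops at a time $\tau_B$, and recommends an arm $i_{\rm out}$.

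**Definition 1.** An algorithm is *affordable* if, for all sufficiently large $B$, it stops almost surely on every instance and

$$\sup_{\mu\in(0,1)^K}\mathbb E_\mu[R(\tau_B)]\le B.$$

Let $e_B(\mu)$ be the probability of recommending a suboptimal arm. The algorithm is *consistent* if $e_B(\mu)\to0$ on every instance. Its *error exponent* is

$$\mathrm{Ex}(\mu)=\liminf_{B\to\infty}\frac1B\log\frac1{e_B(\mu)}.$$

For a hardness parameter $\Lambda:\mathcal M\to(0,\infty)$, we seek

$$c_K(\Lambda)=\sup_{\text{affordable algorithms}}\ \inf_{\mu\in\mathcal M}\Lambda(\mu)\,\mathrm{Ex}(\mu).$$

**Remark.** An almost-sure budget would be a sample budget in disguise. All instances induce equivalent laws on finite histories, so each history would have to respect the budget for all gap vectors. This forces $\tau_B\le2B$.

**Other notations.** Write $H_r=\sum_{j=1}^r1/j$, let $\mu_{(1)}>\mu_{(2)}$ be the two largest means, and put $\Delta_{\min}=\mu_{(1)}-\mu_{(2)}$. Besides $\mathrm I^*$, we use

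$$G(\mu)=\sum_{i\ne i^*}\frac{2V}{\Delta_i},\qquad \gamma(\mu)=\inf_{0<z<\mu_{(2)}}\frac{\mathrm{kl}(z,\mu_{(1)})}{\mu_{(2)}-z}.$$

By (1), $G\ge\mathrm I^*$, with equality for Gaussian arms. Unless stated otherwise, asymptotic notation refers to $B\to\infty$ with $K$ and the family fixed.

## 3. Lower Bound

Any arm that looks suboptimal might be the best arm having an unlucky run. One budget must pay for excluding all these possibilities, and this limits the error exponent.

**Theorem 2 (Information-theoretic lower bound).**

(a) For every family, $c_K(G)\le4/H_{K-1}$.

(b) For Bernoulli arms, $c_K(\mathrm I^*)\le1/H_{K-1}$.

(c) For every family, $c_K(1/\gamma)\le1/(K-1)$. Moreover, every consistent affordable algorithm satisfies $\mathrm{Ex}\le\gamma$ on $\mathcal M$.

The proof is in Appendix B. The hard instances for (a) and (b) have gaps on widely separated scales. On them, the arm with the $j$-th smallest positive gap needs a part of the budget proportional to $1/j$.

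For two arms, $\gamma$ will turn out to be attainable everywhere. As in the impossibility result of Yang, Tan and Jin, this takes far more samples than regret.

**Theorem 3 (Impossibility result).** Let $K=2$, and consider an affordable algorithm with $\mathrm{Ex}\ge\gamma$ on $\mathcal M$. Let $\lambda=(u,z)$ be an instance with $u>z$ such that $\mathrm{kl}(u,w)=\mathrm{kl}(u,z)$ for some $w\in(u,1)$. Then $\mathbb E_\lambda[\tau_B]=\omega(B)$.

For Bernoulli arms such a $w$ always exists. The proof is in Appendix C.

## 4. The Share-and-Stop Algorithm

A *share rule* $s$ takes a gap vector $d$ and assigns a fraction $s_j(d)$ of the budget to each arm with $d_j>0$.

**Definition 4.** A share rule is *regular* with constant $C\ge1$ if, for all gap vectors $d,d'$ and all $j$ with $d_j>0$:

- (S1) $\sum_{k:d_k>0}s_k(d)\le1$ and $s_j(d)\ge1/C$.
- (S2) If $\epsilon\le1/6$ and $|d'_k-d_k|\le\epsilon(d_j+d_k)$ for all $k$, then $s_j(d')\le(1+C\epsilon)s_j(d)$.

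Our main rules come from a fictitious elimination. Fix $p\in\{1,2\}$. Give arm $j$ an independent exponential clock $T_j$ of rate $d_j^p$, with $T_j=\infty$ if $d_j=0$. Let

$$\rho_j=\#\{k\ne j:T_k>T_j\}$$

be the number of arms that outlast arm $j$. The *harmonic rule of order $p$* is

$$s_j(d)=\frac1{H_{K-1}}\,\mathbb E\Big[\frac1{\rho_j}\Big].\tag{2}$$

The clocks only serve to define (2); the algorithm is deterministic. We also use *constant rules* $s_j(d)=\beta_j>0$, where any $K-1$ of the $\beta_j$ sum to at most one. All these rules are regular (Lemma 9).

The algorithm takes an integer cap $n$ on the pulls of each arm. It holds back the following fraction of the budget:

$$\eta=\frac{36C^2\sqrt{2Vn\log(2K^2n^2)}+2K}{B}.\tag{3}$$

> **Algorithm 1: Share-and-Stop**
>
> **Input:** budget $B$, cap $n$, regular share rule $s$.
>
> 1. Pull each arm once.
> 2. Let $\hat\mu$ be the empirical means, clipped to $[0,1]$, and let $\hat d$ be their gap vector.
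> 3. Give arm $j$ the target $n$ if $\hat d_j=0$, and $\min\{n,\ (1-\eta)B\,s_j(\hat d)/\hat d_j\}$ otherwise.
> 4. If some arms have fewer pulls than their targets, pull the least-pulled of them and return to step 2.
>
> **Output:** an arm maximizing $\hat\mu$.

The empirical leader is treated as free and is pulled up to the cap. Every other arm is pulled until it reaches the cap or its estimated regret uses up its share.

## 5. Theoretical Analysis of Share-and-Stop

### 5.1 Main Results

**Theorem 5.** Choose any cap with $n=\omega(B)$ and $n=o(B^2/\log B)$. Then Share-and-Stop is affordable and consistent, and $\tau_B\le Kn$. For all $\mu\in\mathcal M$:

(a) With the harmonic rule of order 1, for every family,
$$\mathrm{Ex}(\mu)\ge\frac4{H_{K-1}\,G(\mu)}.$$

(b) With the harmonic rule of order 2, for Bernoulli arms,
$$\mathrm{Ex}(\mu)\ge\frac1{H_{K-1}\,\mathrm I^*(\mu)}.$$

(c) With a constant rule, for every family, $\mathrm{Ex}(\mu)\ge\beta_{i^*(\mu)}\,\gamma(\mu)$.

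If $n=\lceil B^2/\log^3B\rceil$, then (a) holds uniformly over $\mathcal M$, in the form

$$\log\frac1{e_B(\mu)}\ge\Big(1-O\Big(\frac1{\log B}\Big)\Big)\frac{4B}{H_{K-1}G(\mu)}-O(\log^5B),\tag{4}$$

where the implied constants depend only on $K$ and $V$.

Together with Theorem 2, this gives the exact constants.

**Corollary 6.** For every $K\ge2$,

$$c_K(\mathrm I^*)=\frac4{H_{K-1}}\ \ \text{(Gaussian)},\qquad c_K(\mathrm I^*)=\frac1{H_{K-1}}\ \ \text{(Bernoulli)}.$$

For every family, $c_K(G)=4/H_{K-1}$ and $c_K(1/\gamma)=1/(K-1)$. The supremum of $\mathrm{Ex}(\mu)$ over consistent affordable algorithms is $\gamma(\mu)$.

For the last two claims, take $\beta_j=1/(K-1)$ for all $j$, or let one $\beta_j$ tend to 1.

### 5.2 Technical Challenges and Proof Outline

The first difficulty is that the agent cannot observe its regret and does not know which arm is free. Pulling the least-pulled eligible arm resolves this. We show that, with high probability, once an arm has consumed a constant fraction of $B$, the gaps are estimated accurately enough to compute its share.

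The second difficulty is to control every way of being wrong. Since the leader is pulled $\omega(B)$ times, its estimate is essentially exact, even on the event of an error. For $\mu\in[0,1]^K$ with a unique best arm, we therefore define

$$\mathrm{Conf}(\mu)=\{\lambda\in[0,1]^K:\ \text{every maximizer $k$ of $\lambda$ has } k\ne i^*(\mu)\text{ and }\lambda_k=\mu_k\}.$$

The error exponent is governed by

$$F_s(\mu)=\inf_{\lambda\in\mathrm{Conf}(\mu)}\Psi_s(\lambda,\mu),\qquad \Psi_s(\lambda,\mu)=\sum_{j:d_j>0}s_j(d)\frac{\mathrm{kl}(\lambda_j,\mu_j)}{d_j},$$

where $d$ is the gap vector of $\lambda$. The lower bound changes one arm at a time and uses separated gaps. Achievability must cover all gap patterns, with any number of arms misestimated at once.

The obvious rule, which gives $1/(jH_{K-1})$ to the $j$-th smallest positive gap, is not optimal. Take Gaussian arms and let $r=K-1$ empirical gaps all equal $d$. Suppose the last-ranked arm is really $d/\sqrt r$ above the leader. Then

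$$\mathrm I^*(\mu)\,\Psi_s(\lambda,\mu)=\frac{(1+r^{-1/2})^2}{H_r},$$

which falls short of $4/H_r$ by a factor approaching four.

Random ranking evens out the shares of comparable arms and leaves those of well-separated arms unchanged. Conditioning on the first arm eliminated gives an induction on $K$ whose remainder is a perfect square (Lemma 11). For Bernoulli arms we split $1/v(u)=1/u+1/(1-u)$ and treat the two parts separately (Lemma 12).

## 6. Discussion: Comparisons to Related Problems

**Best arm identification with minimal regret.** At fixed confidence, each unit of $\log(1/\delta)$ costs $\mathrm I^*$ in regret. Under a regret budget, the best guaranteed price is $H_{K-1}\mathrm I^*/4$ for Gaussian arms and $H_{K-1}\mathrm I^*$ for Bernoulli arms. Since $H_{30}<4<H_{31}$, the Gaussian price is below $\mathrm I^*$ exactly when $K\le31$. This does not contradict the fixed-confidence lower bound, because an affordable algorithm gives up accuracy near ties.

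**Best arm identification with a sample budget.** The minimax rate of Komiyama, Tsuchiya and Honda is a limit of optimization problems over functions. Two features make our problem solvable in closed form. A constraint in expectation lets the algorithm reach its target allocation on every path, and the free leader fixes the level against which the other arms are judged.

For two Bernoulli arms and a sample budget, no algorithm matches the best static allocation on every instance (Degenne, 2023). With a regret budget, a uniformly optimal two-armed algorithm exists in every family we consider.

**Example.** For Bernoulli arms, Legendre duality shows that $\gamma$ is the positive root of $\mathbb E\exp(\gamma(\mu_{(2)}-X))=1$, where $X$ is a reward of the best arm. This is the Cramér–Lundberg exponent of the event that the best arm's cumulative reward ever falls $B$ behind a steady income of $\mu_{(2)}$ per pull. On the instance $(1-\varepsilon,\varepsilon)$, as $\varepsilon\to0$, we have $1/\mathrm I^*\sim\log(1/\varepsilon)$ and $\gamma\sim\varepsilon^{-1}\log(1/\varepsilon)$. The exponent on a particular instance can thus be arbitrarily larger than the minimax guarantee.

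## 7. Conclusions and Future Work

Under a worst-case regret budget, the optimal minimax exponent is smaller than its two-armed value by exactly the factor $H_{K-1}$, for both Gaussian and Bernoulli arms. For other families we have determined the constants relative to $G$ and $1/\gamma$, but not relative to $\mathrm I^*$. Our analysis also keeps $K$ fixed, and the margin (3) has not been tuned for practical budgets.

## Appendix A. Auxiliary Results

**Lemma 7** (consequence of Kaufmann, Cappé and Garivier, 2016, Lemma 1). If $\tau$ is almost surely finite under the instances $\lambda$ and $\mu$, then every event $\mathcal E$ determined by time $\tau$ satisfies

$$\sum_{i:\lambda_i\ne\mu_i}\mathbb E_\lambda[N_i(\tau)]\,\mathrm{kl}(\lambda_i,\mu_i)\ge\mathbb P_\lambda(\mathcal E)\log\frac1{\mathbb P_\mu(\mathcal E)}-\log2.$$

Let $\hat\mu_{k,m}$ be the clipped mean of the first $m$ rewards of arm $k$, and put

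$$Z_k=\max_{m\le n}\ m\,\mathrm{kl}(\hat\mu_{k,m},\mu_k).$$

**Lemma 8.** For $z>0$ and $0<\eta<1$,

$$\mathbb P_\mu(Z_k\ge z)\le2ne^{-z},\qquad \mathbb P_\mu\Big(\sum_kZ_k\ge z\Big)\le(2n/\eta)^Ke^{-(1-\eta)z}.$$

*Proof.* Clipping does not increase the divergence. The first bound is therefore Chernoff's inequality, summed over $m$ and over both directions. It shows that $Z_k$ is stochastically dominated by $\log(2n)$ plus a standard exponential variable. Hence $\mathbb Ee^{(1-\eta)Z_k}\le2n/\eta$. Independence and Markov's inequality give the second bound. ∎

**Lemma 9.** Constant and harmonic rules are regular. Their shares $s_j$ are continuous on $\{d:d_j>0\}$.

*Proof.* This is immediate for constant rules. For harmonic rules, the $\rho_j$ with $d_j>0$ are distinct elements of $\{1,\dots,K-1\}$, which gives (S1).

For (S2), couple the clocks under $d$ and $d'$ by writing $T_k=E_k/d_k^p$ with the same standard exponentials $E_k$. The two versions of the event $\{T_k>T_j\}$ are nested. Their probabilities are $g(d_j,d_k)$ and $g(d'_j,d'_k)$, where $g(u,w)=u^p/(u^p+w^p)$.

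The function $g$ is scale invariant and is Lipschitz on $\{u,w\ge0:\ \tfrac12\le u+w\le\tfrac32\}$. Rescaling so that $d_j+d_k=1$ shows that the two probabilities differ by $O(\epsilon)$. Thus $\rho_j$ changes with probability $O(K\epsilon)$, and $|s_j(d')-s_j(d)|=O(K\epsilon)$. This proves continuity and, with the lower bound in (S1), proves (S2). ∎

## Appendix B. Proof of Theorem 2

Fix an affordable algorithm and an instance $\lambda$, with gap vector $d$, on which $e_B(\lambda)\to0$. For each suboptimal arm $a$, let $\mu^a\in\mathcal M$ be obtained by raising that arm to some $w_a>\max_k\lambda_k$. Lemma 7 with $\mathcal E=\{i_{\rm out}\ne a\}$ gives

$$\mathbb E_\lambda[N_a(\tau_B)]\,\mathrm{kl}(\lambda_a,w_a)\ge(1-o(1))\log\frac1{e_B(\mu^a)}-\log2.$$

Since $\sum_ad_a\mathbb E_\lambda[N_a(\tau_B)]\le B$, we obtain

$$\sum_{a:d_a>0}\frac{d_a\,\mathrm{Ex}(\mu^a)}{\mathrm{kl}(\lambda_a,w_a)}\le1.\tag{5}$$

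To bound $c_K(\Lambda)$, suppose that $\mathrm{Ex}\ge c/\Lambda$ on $\mathcal M$ for some $c>0$. Then (5) applies to every $\lambda\in\mathcal M$. Label the arms $0,\dots,r$, where $r=K-1$. In (a) and (b), $o(1)$ refers to a parameter $Q\to\infty$.

**(a)** Fix $u\in(0,1)$. Put $d_0=0$, $d_j=Q^{j-r-1}$ for $j\ge1$, $\lambda_j=u-d_j$, and $w_a=u+d_a$. Then

$$\mathrm{kl}(\lambda_a,w_a)=(2+o(1))\frac{d_a^2}{v(u)},\qquad G(\mu^a)=\sum_{j\ne a}\frac{2V}{d_a+d_j}=\frac{2V(a+o(1))}{d_a}.$$

In the limit, (5) gives $cH_r\,v(u)/(4V)\le1$. Take the supremum over $u$.

**(b)** For Bernoulli distributions and $0<\varepsilon'<\varepsilon<1$,

$$\varepsilon\Big(\log\frac\varepsilon{\varepsilon'}-1\Big)\le\mathrm{kl}(1-\varepsilon,1-\varepsilon')\le\varepsilon\log\frac\varepsilon{\varepsilon'}.$$

Put $\ell_0=0$, $\ell_j=Q^{2j}$ for $j\ge1$, $x_a=Q^{2a+1}$, and $\varepsilon_0=e^{-x_r}$. Take $\lambda_j=1-\varepsilon_0e^{\ell_j}$ and $w_a=1-\varepsilon_0e^{-x_a}$. Then

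$$\mathrm I^*(\mu^a)\le\sum_{j\ne a}\frac1{\ell_j+x_a-1}=\frac{a+o(1)}{x_a},\qquad \frac{\mathrm{kl}(\lambda_a,w_a)}{d_a}\le\frac{\ell_a+x_a}{1-e^{-\ell_a}}=(1+o(1))x_a.$$

In the limit, (5) gives $cH_r\le1$.

**(c)** Take $z<u<w$ in $(0,1)$, $\lambda=(u,z,\dots,z)$, and $w_a=w$. All the $\mu^a$ share one value $\gamma_0$ of $\gamma$, which does not depend on $z$. By (5),

$$r\,c\,\gamma_0\le\frac{\mathrm{kl}(z,w)}{u-z}.$$

The infimum of the right side over $z$ is $\gamma_0$, so $c\le1/r$.

Finally, let the algorithm be consistent and let $\mu\in\mathcal M$. Obtain $\lambda$ by lowering the best arm of $\mu$ to $z<\mu_{(2)}$. The corresponding term of (5) gives $\mathrm{Ex}(\mu)\le\mathrm{kl}(z,\mu_{(1)})/(\mu_{(2)}-z)$. Take the infimum over $z$. ∎

## Appendix C. Proof of Theorem 3

Let $\theta_z$ and $\theta_w$ be the natural parameters of the means $z$ and $w$. The identity

$$\mathrm{kl}(u,w)=\mathrm{kl}(u,z)+\mathrm{kl}(z,w)+(u-z)(\theta_z-\theta_w)$$

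and the choice of $w$ show that the tangent at $z$ to the convex function $\mathrm{kl}(\cdot,w)$ passes through $(u,0)$. Hence

$$\gamma_0:=\gamma((u,w))=\frac{\mathrm{kl}(z,w)}{u-z}.$$

Suppose that $\mathbb E_\lambda[\tau_B]\le MB$ along a sequence $B\to\infty$. For small $h>0$, apply Lemma 7 to $\lambda$ and $\mu^h=(u-h,w)$. Under $\lambda$, the second arm is pulled at most $B/(u-z)$ times in expectation, so

$$\mathrm{Ex}(\mu^h)\le\gamma_0+M\,\mathrm{kl}(u,u-h)=\gamma_0+O(h^2).$$

On the other hand, $u-h-z'\le(1-h)(u-z')$ for all $z'\in(0,u-h)$, so $\gamma(\mu^h)\ge\gamma_0/(1-h)$. For small $h$ this contradicts $\mathrm{Ex}\ge\gamma$. ∎

## Appendix D. Proof of Theorem 5

The assumptions on $n$ give $\eta\to0$, so assume $\eta\le1/2$. No target exceeds $n$, so $\tau_B\le Kn$.

**Proof of affordability.** Fix any $\mu\in(0,1)^K$, and put

$$\ell=\log(2K^2n^2),\qquad B_0=\frac B{2C},\qquad \epsilon=\frac{\sqrt{2V\ell n}}{B_0}.$$

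Then $\eta=18C\epsilon+2K/B$, and in particular $\epsilon\le1/36$. By Lemma 8, the event $\mathcal G=\{\max_kZ_k<\ell\}$ has probability at least $1-1/(Kn)$. We claim that, on $\mathcal G$, whenever step 4 selects a suboptimal arm $j$ that has $m$ pulls,

$$m\Delta_j\le(1-\eta/2)B\,s_j(\Delta).\tag{6}$$

This follows from (S1) if $m\Delta_j<B_0$. Assume therefore that $m\Delta_j\ge B_0$. Since $m<n$, we have $\Delta_j\ge B_0/n$.

Put $M_k=\max\{\Delta_j,\hat d_k\}$. Every arm $k$ either has at least $m$ pulls or has reached its current target. In both cases $N_k\ge B_0/M_k$. By (1) and $M_k\ge B_0/n$,

$$(\hat\mu_k-\mu_k)^2\le\frac{2V\ell M_k}{B_0}\le\epsilon^2M_k^2.$$

Thus $|\hat\mu_k-\mu_k|\le\epsilon(\Delta_j+\hat d_k)$ for all $k$. Applying this to an empirical leader and to a true best arm gives

$$\big|\max_k\hat\mu_k-\max_k\mu_k\big|\le\epsilon\Delta_j.$$

Consequently $|\hat d_k-\Delta_k|\le\epsilon(2\Delta_j+\hat d_k)$. Bounding $\hat d_k$ by $\Delta_k+|\hat d_k-\Delta_k|$ and rearranging yields

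$$|\hat d_k-\Delta_k|\le3\epsilon(\Delta_j+\Delta_k)\qquad\text{for all }k.$$

In particular $\hat d_j\ge(1-6\epsilon)\Delta_j>0$. Arm $j$ is below its target, so (S2) gives

$$m\Delta_j\le(1-\eta)\frac{1+3C\epsilon}{1-6\epsilon}\,B\,s_j(\Delta).$$

Since $(3C+6)\epsilon\le\eta/2$, this proves (6).

Apply (6) to the last pull of each suboptimal arm and sum. On $\mathcal G$ we get $R(\tau_B)\le(1-\eta/2)B+K-1$. The regret never exceeds $Kn$, so

$$\mathbb E_\mu[R(\tau_B)]\le(1-\eta/2)B+K\le B.$$

Every arm ends with at least $\min\{n,B_0\}$ pulls. On $\mathcal G$ all final estimation errors are therefore $o(1)$, which proves consistency.

**Proof of the error bounds.** Fix $\mu\in\mathcal M$ with best arm $a$, and let $0<\iota<\Delta_{\min}/2$. Define

$$F_{s,\iota}(\mu)=\inf\{F_s(\mu'):\mu'\in[0,1]^K,\ \|\mu'-\mu\|_\infty\le\iota\}.$$

Suppose that the algorithm errs and that $\sum_kZ_k<n\iota^2/(2V)$. Let $\lambda$ be the final vector of estimates, with gap vector $d$. Let $\mathcal C$ be the set of arms pulled $n$ times. It contains all maximizers of $\lambda$, and by (1), $|\lambda_k-\mu_k|\le\iota$ for $k\in\mathcal C$.

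Let $\mu'$ equal $\lambda$ on $\mathcal C$ and $\mu$ elsewhere. Its unique best arm is still $a$. Arm $a$ cannot maximize $\lambda$, since it would then tie with $i_{\rm out}$ in $\mu'$. Hence $\lambda\in\mathrm{Conf}(\mu')$. Each arm $k\notin\mathcal C$ has at least $(1-\eta)Bs_k(d)/d_k$ pulls, so

$$\sum_kZ_k\ge(1-\eta)B\,\Psi_s(\lambda,\mu')\ge(1-\eta)B\,F_{s,\iota}(\mu).$$

Lemma 8 now yields

$$e_B(\mu)\le\Big(\frac{2n}\eta\Big)^K\exp\Big(-(1-\eta)\min\Big\{(1-\eta)BF_{s,\iota}(\mu),\ \frac{n\iota^2}{2V}\Big\}\Big).\tag{7}$$

Because $n=\omega(B)$ and $\log(2n/\eta)=O(\log B)$, it follows that $\mathrm{Ex}(\mu)\ge F_{s,\iota}(\mu)$. The next proposition is proved in Appendix E.

**Proposition 10.** Let $\mu$ have a unique best arm.

(a) For the harmonic rule of order 1 and $\mu\in[0,1]^K$, $F_s(\mu)\ge4/(H_{K-1}G(\mu))$.

(b) For the harmonic rule of order 2, Bernoulli arms and $\mu\in\mathcal M$, $F_s(\mu)\ge1/(H_{K-1}\mathrm I^*(\mu))$.

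(c) For a constant rule and $\mu\in\mathcal M$, $F_s(\mu)\ge\beta_{i^*(\mu)}\gamma(\mu)$.

All three lower bounds are continuous on $\mathcal M$. For $\gamma$, fix $w\in(\mu_{(2)},\mu_{(1)})$. Near $\mu$, the function $1/\gamma$ is the supremum over $0<z\le w$ of the equicontinuous functions $(\mu_{(2)}-z)_+/\mathrm{kl}(z,\mu_{(1)})$. Letting $\iota\to0$ proves parts (a), (b) and (c) of Theorem 5.

For (4), we have $\eta=O(1/\log B)$. Take $\iota=\Delta_{\min}/\log B$ and put

$$L=\frac{4B}{H_{K-1}G(\mu)}\le\frac{2B\Delta_{\min}}V.$$

Proposition 10(a) gives $BF_{s,\iota}(\mu)\ge(1-2/\log B)L$. Also,

$$\frac{n\iota^2}{2V}\ge\frac{VL^2}{8\log^5B}\ge L-\frac{2\log^5B}V.$$

Substituting both bounds in (7) proves (4). ∎

## Appendix E. Proofs of Supporting Results for Theorem 5

Fix $\lambda\in\mathrm{Conf}(\mu)$ with gap vector $d$, and let $a=i^*(\mu)$. Part (c) of Proposition 10 follows by keeping only the $a$-th term of $\Psi_s$, since $0<d_a\le\mu_{(2)}-\lambda_a$.

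For (a) and (b) we may assume that $\lambda$ has a single maximizer. Otherwise, lower all but one of its maximizers by the same small amount in both $\lambda$ and $\mu$. These arms contribute zero to $\Psi_s$, and Lemma 9 lets us pass to the limit.

Label the maximizer $0$ and the other arms $1,\dots,r$. Put

$$x=\mu_a-\lambda_0>0,\qquad y_j=(\lambda_j-\mu_j)_+\quad(j\ne a).$$

Then $d_0=y_0=0$, and

$$\mu_a-\lambda_a=d_a+x,\qquad \Delta_0=x,\qquad \Delta_j\le x+d_j+y_j.\tag{8}$$

### E.1 The ranking inequality

By (1), (2) and (8), the next lemma implies Proposition 10(a).

**Lemma 11.** Let $d_1,\dots,d_r>0$, let $T_j$ be independent exponential variables of rates $d_j$, and put

$$b_j=\mathbb E\Big[\frac1{1+\#\{1\le k\le r:T_k>T_j\}}\Big].$$

For every $a\in\{1,\dots,r\}$, $x>0$ and $y_j\ge0$,

$$A:=b_a\frac{(d_a+x)^2}{d_a}+\sum_{j\ne a}b_j\frac{y_j^2}{d_j}\ \ge\ \frac4S,\qquad S:=\frac1x+\sum_{j\ne a}\frac1{x+d_j+y_j}.$$

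Here and in the proof, indices range over $\{1,\dots,r\}$.

*Proof.* We use induction on $r$. For $r=1$ the claim is $(d_a+x)^2\ge4d_ax$.

Let $r\ge2$, $D=\sum_kd_k$ and $q_j=1/(x+d_j+y_j)$. A superscript $(k)$ refers to the system with arm $k$ deleted. Clock $k$ rings first with probability $d_k/D$. By memorylessness,

$$D\,b_j=\frac{d_j}r+\sum_{k\ne j}d_k\,b_j^{(k)}.$$

Substitute this in $A$, drop the term $\sum_jy_j^2/r$, and use $b_j^{(a)}\ge1/r$. This gives

$$DA\ge\frac{(d_a+x)^2}r+\sum_{j\ne a}d_jA^{(j)}+\frac{d_a}r\sum_{j\ne a}\frac{y_j^2}{d_j}.$$

By the induction hypothesis,

$$A^{(j)}\ge\frac4{S-q_j}\ge\frac4S+\frac{4q_j}{S^2}+\frac{4q_j^2}{S^3}.$$

Therefore

$$D\Big(A-\frac4S\Big)\ge\frac{(d_a+x)^2}r-\frac{4d_a}S+\sum_{j\ne a}\Big[\frac{4d_jq_j}{S^2}+\frac{4d_jq_j^2}{S^3}+\frac{d_ay_j^2}{rd_j}\Big].\tag{9}$$

Put $z=d_aS/r$, $\xi=xS/r$ and $\theta=\min\{1,z\}$. By the AM–GM inequality, the last two terms in the bracket sum to at least $4\sqrt z\,q_jy_j/S^2$. Since $\theta\le\min\{1,\sqrt z\}$, the bracket is at least

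$$\frac{4\theta\,q_j(d_j+y_j)}{S^2}=\frac{4\theta(1-xq_j)}{S^2}.$$

Moreover, $\sum_{j\ne a}(1-xq_j)=r-xS=r(1-\xi)$. Multiplying (9) by $S^2/r$ gives

$$\frac{DS^2}r\Big(A-\frac4S\Big)\ge(z+\xi)^2-4z+4\theta(1-\xi)=\begin{cases}(z-\xi)^2,&z\le1,\\ (z+\xi-2)^2,&z\ge1.\end{cases}$$

In both cases $A\ge4/S$. ∎

### E.2 Bernoulli arms

The next lemma is Proposition 10(b). Indices now range over $\{0,\dots,r\}$.

**Lemma 12.** For Bernoulli arms, let $b_j=\mathbb E[1/\rho_j]$, with clocks of rates $d_j^2$. Then

$$\sum_{j=1}^rb_j\frac{\mathrm{kl}(\lambda_j,\mu_j)}{d_j}\ge\frac1{\mathrm I^*(\mu)}.$$

*Proof.* **Bounding the shares.** For $j\ne a$ put $\pi_j=d_a^2/(d_a^2+d_j^2)$, and let $m=\sum_{j\ne a}\pi_j$. Note that $\pi_0=1$ and $2\pi_jd_j\le d_a$. We have $\mathbb E\rho_a=m$. For $j\ne0,a$,

$$\mathbb E\rho_j=\sum_{k\ne j}\frac{d_j^2}{d_j^2+d_k^2}\le1+\sum_{k\ne j,a}\frac{d_a^2+d_j^2}{d_a^2+d_k^2}=\frac m{\pi_j}.$$

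By Jensen's inequality, $b_a\ge1/m$ and $b_j\ge\pi_j/m$.

**Reduction to a linear inequality.** Put $t_j=x+d_j$. For a weight function $\varphi$, define

$$\kappa(t)=\int_0^t\Big(1-\frac wt\Big)\varphi(w)\,dw,\qquad f_a=\frac{t_a}{d_a}\kappa(t_a),\qquad f_0=0,$$

and, for $j\ne0,a$,

$$f_j=\frac1{d_j}\int_{t_j}^{t_j+y_j}(w-t_j)\varphi(w)\,dw.$$

For $\varphi(w)=1/v(\mu_a-w)$, formula (1) gives $f_j\le\mathrm{kl}(\lambda_j,\mu_j)/d_j$ for all $j\ge1$, and $\mathrm I^*(\mu)=\sum_{j\ne a}1/\kappa(\Delta_j)$. We will prove that

$$\sum_{j\ne a}\pi_j^2\,\kappa(\Delta_j)\le m\Big(f_a+\sum_{j\ne a}\pi_jf_j\Big).\tag{10}$$

This suffices. Indeed, the bounds on the shares, (10) and the Cauchy–Schwarz inequality give

$$\sum_{j\ge1}b_jf_j\ge\frac1m\Big(f_a+\sum_{j\ne a}\pi_jf_j\Big)\ge\frac1{m^2}\sum_{j\ne a}\pi_j^2\kappa(\Delta_j)\ge\frac1{\mathrm I^*(\mu)}.$$

Both sides of (10) are linear in $\varphi$, and

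$$\frac1{v(\mu_a-w)}=\frac1{1-\mu_a+w}+\frac1{\mu_a-w}.$$

We verify (10) for each summand.

**The weight $\varphi(w)=1/(1-\mu_a+w)$.** On $[0,\infty)$, $\varphi$ decreases and $w\varphi(w)$ increases. Hence

$$\kappa'(t)=\int_0^1u\,\varphi(ut)\,du$$

is positive, decreasing and at most $\varphi(t)$. So $\kappa$ is increasing and concave, with $\kappa(0)=0$.

For $j\ne0,a$, we have $(w-t_j)/d_j\ge1$ whenever $w\ge t_j+d_j$. Together with (8) and $\kappa'\le\varphi$, this gives

$$\kappa(\Delta_j)\le\kappa(t_j+y_j)\le\kappa(x+2d_j)+f_j.$$

The same bound is trivial for $j=0$. By concavity,

$$\pi_j\kappa(x+2d_j)\le\kappa(\pi_jx+2\pi_jd_j)\le\kappa(t_a)\le f_a.$$

Thus $\pi_j^2\kappa(\Delta_j)\le\pi_j(f_a+f_j)$. Summing over $j\ne a$ and using $m\ge1$ proves (10).

**The weight $\varphi(w)=1/(\mu_a-w)$.** For $0\le w<t\le\mu_a$ we have $(1-w/t)\varphi(w)\le1/\mu_a\le\varphi(w)$. Therefore

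$$\kappa(\Delta_j)\le\frac{x+d_j+y_j}{\mu_a},\qquad f_a\ge\frac{d_a+2x}{2\mu_a},\qquad f_j\ge\frac{y_j^2}{2\mu_ad_j}\quad(j\ne0,a).$$

Now $\sum_{j\ne a}2\pi_j^2x\le2mx$. Since $d_0=0$ and $\pi_0=1$, we also have $\sum_{j\ne a}2\pi_j^2d_j\le(m-1)d_a$. Finally, by AM–GM,

$$\sum_{j\ne0,a}2\pi_j^2y_j\le\sum_{j\ne0,a}\Big(\frac{m\pi_jy_j^2}{d_j}+\frac{\pi_j^3d_j}m\Big)\le m\sum_{j\ne0,a}\frac{\pi_jy_j^2}{d_j}+d_a.$$

Adding these three bounds and dividing by $2\mu_a$ proves (10). ∎
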